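# A Short Correctness Proof for Gaussian Process Abstractions of Unknown Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction learned from data is useful for verification only if its guarantees transfer to the underlying system. Skovbekk, Laurenti, Frew, and Lahijanian construct an interval Markov decision process by Gaussian process regression. They show that its value iteration bounds the probability of a PCTL path formula under every measurement-based strategy. We give a short proof of this theorem in their probabilistic model, where the transition kernel obeys the regression error bound at each step. The proof evaluates the abstract iterates along the system's trajectory and chains one inequality. It needs no value function on the continuous space and no simulation relation. We also treat fixed deterministic dynamics with a known kernel norm bound and sub-Gaussian training noise. There the bounds hold along every trajectory, outside an exceptional set of datasets. With the original information gain bound, this set has probability exponentially small in the number of samples per action. An example shows that the exception cannot be dropped in general.

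## I. Introduction

Verifying a system with black-box components requires a model of its dynamics, and often that model must be learned. The framework of Skovbekk et al. [1] learns the dynamics by Gaussian process (GP) regression and turns the error bounds into an interval Markov decision process (IMDP). Value iteration then assigns an interval $[\check p(q),\hat p(q)]$ to each cell $q$ of the state space. The main result, [1, Thm. 2], states that this interval contains the satisfaction probability from every point of $q$, under every strategy.

The proof in [1] has three stages. It bounds the transition kernel by conditioning on the learning error. It then introduces a value function on $\mathbb R^n$ and proves by induction that this function equals the satisfaction probability. A second induction compares that function with the abstract iterates. The last two stages are written for stationary strategies and kernels with a density.

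This article removes the continuous value function. Let $z_t$ be the cell occupied at time $t$, frozen once the formula is decided, and let $\check p^{\,j}$ be the $j$-th lower iterate. The proof is the chain

$$
\check p^{\,k}(z_0)\le \mathbb E\,\check p^{\,k-1}(z_1)\le\dots\le \mathbb E\,\check p^{\,0}(z_k)=\mathrm P(\text{the formula holds}).
$$

Each inequality says only that a minimum is at most one of its candidates. The contributions are:

1. a complete proof of [1, Thm. 2], including the transition bounds, for every kernel that obeys the one-step error bound used in [1], for history-dependent strategies, and for bounded and unbounded horizons (Lemma 1 and Theorem 1);
2. a trajectory-wise version for fixed dynamics with a known kernel norm bound and sub-Gaussian training noise, valid outside a set of datasets whose probability we bound (Theorem 2 and Proposition 2);
3. an example showing that, for fixed dynamics, the conclusion can fail for some datasets (Section VI).

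The first item uses no result of [1] and only elementary properties of conditional expectation. The second also uses the regression bound of [2], on which [1] relies as well.

### A. Related Work

IMDPs and their value iteration come from [3], [4]. The correctness proofs for such abstractions that we know of mainly follow two routes.

The first route compares the abstract iterates with a value function of the continuous system. It is taken in [5, Thm. 4.1], on which [1] models its induction, and in [6]. The recent analysis [7] is also organized around these value functions. The comparison in [6, Thm. 3] is short, but it rests on a separate dynamic programming theorem for the continuous system. When a strategy remembers noisy measurements, the remaining probability of success need not even be a function of state and time.

The second route establishes a probabilistic simulation relation and transfers policies and path distributions through it [8]. Our argument needs neither the dynamic programming theorem nor the transfer theorem.

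Chaining conditional expectations is classical, and we claim no novelty for that device. It underlies stochastic Lyapunov functions [9] and barrier certificates [10]. Time-varying certificates appear in [11], value functions are related to supermartingale certificates in [12], and [6] connects barriers with abstractions. What we observe is that the iterates of [1] are already such a certificate, so nothing further has to be constructed.

For fixed dynamics, GP error bounds are statements about the training data [2], [13]. Deterministic bounds under bounded noise appear in [14], [15], and [14] uses them to obtain trajectory-wise guarantees from non-probabilistic abstractions. Theorem 2 gives such a guarantee for the IMDP of [1].

## II. Problem Formulation

The system is

$$
x_{t+1}=f(x_t,a_t),\qquad y_t=x_t+v_t, \tag{1}
$$

where $x_t\in\mathbb R^n$, the action $a_t$ lies in a finite set $A$, the measurable map $f$ is unknown, and $v_t$ is measurement noise. We study it on a compact set $X$.

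### A. Probability Measure

A *strategy* $\pi$ chooses $a_t$ as a measurable function of all measurements and actions so far. Write $H_t=(x_0,y_0,a_0,\dots,x_t,y_t,a_t)$. As in [1], trajectories $\omega=x_0x_1\cdots$ are generated by a transition kernel $T$:

$$
\mathrm P(x_{t+1}\in E\mid H_t)=T(E\mid x_t,a_t). \tag{2}
$$

In [1], $T$ also carries the uncertainty about $f$. If $f$ is regarded as fixed, then $T(\cdot\mid x,a)$ is the point mass at $f(x,a)$. We treat both readings.

### B. Continuity Assumption

**Assumption 1.** Let $\kappa$ be a continuous positive semidefinite kernel on $X$, with $s=\sup_{x\in X}\kappa(x,x)>0$. Each component $f^{(i)}(\cdot,a)$ belongs to the reproducing kernel Hilbert space of $\kappa$ and has norm at most a known constant $B_i$. For each action $a$, the dataset $\mathrm D$ contains a prescribed number $d_a\ge1$ of noisy evaluations of $f(\cdot,a)$ at points of $X$. Each noise component is $R$-sub-Gaussian, conditionally on the earlier samples and the current input.

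### C. PCTL Specifications

The path formulas of probabilistic computation tree logic (PCTL) are:

- $\mathcal X\phi$, which holds if $x_1\models\phi$;
- $\phi_1\,\mathcal U^{\le k}\phi_2$, which holds if $x_t\models\phi_2$ for some $t\le k$ and $x_j\models\phi_1$ for all $j<t$;
- $\phi_1\,\mathcal U\phi_2$, which is the same without the bound on $t$.

Following [1], we take the operands $\phi,\phi_1,\phi_2$ to be constant on each cell of the partition in Section IV. Formulas are evaluated on the trajectory stopped when it leaves $X$.

### D. Problem Statement

**Problem 1.** Show that the interval computed from $\mathrm D$ for a cell $q$ and a path formula $\psi$ contains $\mathrm P(\omega\models\psi\mid x_0=x,\pi)$ for all $x\in q$ and all strategies $\pi$.

## III. Preliminaries

### A. Gaussian Process Regression

For action $a$, let $K_a$ be the kernel matrix of the inputs. Let $\mathbf k_a(x)$ be the vector of kernel values between $x$ and those inputs, and let $Y_a^{(i)}$ be the vector of $i$-th output components. With $\lambda_a=1+2/d_a$, the posterior mean and variance are

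$$
\mu_a^{(i)}(x)=\mathbf k_a(x)^{\top}(K_a+\lambda_aI)^{-1}Y_a^{(i)},\qquad
\sigma_a^2(x)=\kappa(x,x)-\mathbf k_a(x)^{\top}(K_a+\lambda_aI)^{-1}\mathbf k_a(x).
$$

### B. Error Quantification

The maximum information gain $\gamma_a$ is the supremum of $\frac12\log\det(I+\lambda_a^{-1}K_a)$ over all choices of $d_a$ inputs in $X$.

**Proposition 1** ([2, Thm. 2]). *Under Assumption 1, fix $i$, $a$, and $\delta\in(0,1]$. With probability at least $1-\delta$ over $\mathrm D$,*

$$
|\mu_a^{(i)}(x)-f^{(i)}(x,a)|\le\Big(B_i+R\sqrt{2(\gamma_a+1+\log(1/\delta))}\Big)\sigma_a(x)\quad\text{for all }x\in X.
$$

Fix constants $\Gamma_a\ge\gamma_a$, and let $\beta_{i,a}(\delta)$ be the coefficient of $\sigma_a(x)$ above with $\Gamma_a$ in place of $\gamma_a$. The choice made in [1] is

$$
\Gamma_a=d_a\log(1+s/\lambda_a). \tag{3}
$$

### C. Interval Markov Decision Processes

An IMDP has a finite state set $Q$, actions $A$, and transition bounds $\check P,\hat P:Q\times A\times Q\to[0,1]$. A probability vector $\theta$ on $Q$ is *feasible* for $(q,a)$ if $\check P(q,a,q')\le\theta(q')\le\hat P(q,a,q')$ for all $q'$. The set of feasible vectors is denoted by $\mathfrak T_q^a$.

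## IV. IMDP Abstraction

### A. IMDP States and Actions

Let $Q_X$ be a finite Borel partition of $X$. The IMDP has actions $A$ and states $Q=Q_X\cup\{\mathbb R^n\setminus X\}$, the last of which is absorbing.

### B. Transition Probability Bounds

For a nonnegative vector $\epsilon\in\mathbb R^n$, write $[-\epsilon,\epsilon]=\prod_i[-\epsilon_i,\epsilon_i]$. For $q\in Q_X$, set

$$
\delta_i=\inf\Big\{\delta\in(0,1]:\ \beta_{i,a}(\delta)\sup_{x\in q}\sigma_a(x)\le\epsilon_i\Big\},\qquad
\rho(q,a,\epsilon)=\prod_{i=1}^n(1-\delta_i),
$$

with $\inf\emptyset=1$.

**Definition 1.** The kernel $T$ is *consistent with* $\mathrm D$ if, for all $x\in q\in Q_X$, $a\in A$, and $\epsilon\ge0$,

$$
T\big(\mu_a(x)+[-\epsilon,\epsilon]\ \big|\ x,a\big)\ge\rho(q,a,\epsilon). \tag{4}
$$

Consistency is automatic in the model of [1]. There $T(\cdot\mid x,a)$ is the law of $f(x,a)$. The events $\sup_{x\in q}|\mu_a^{(i)}(x)-f^{(i)}(x,a)|\le\epsilon_i$ are taken to be independent, with probabilities at least $1-\delta_i$ (see the proof of [1, Thm. 1]). When they all occur, $f(x,a)$ lies in the box in (4). Hence (4) holds.

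Let $Z(\epsilon)=\mu_a(q)+[-\epsilon,\epsilon]$. For $q\in Q_X$ and $q'\in Q$, the abstraction may use any bounds with

$$
\check P(q,a,q')\le\rho(q,a,\epsilon)\,\mathbf 1[Z(\epsilon)\subseteq q'],\qquad
\hat P(q,a,q')\ge1-\rho(q,a,\epsilon')\,\mathbf 1[Z(\epsilon')\cap q'=\emptyset]. \tag{5}
$$

The tolerances $\epsilon,\epsilon'$ are arbitrary and may depend on $(q,a,q')$ and on $\mathrm D$.

**Remark 1.** The bounds of [1] satisfy (5). Its upper bound tests whether $\mu_a(q)$ misses the $\epsilon'$-expansion of $q'$, which means $Z(\epsilon')\cap q'=\emptyset$. Its lower bound tests whether $\mu_a(q)$ lies in the $\epsilon$-reduction of $q'$. In that case each box $\mu_a(x)+[-\epsilon,\epsilon]$ is connected, meets $q'$, and avoids $\partial q'$, so $Z(\epsilon)\subseteq q'$. Its bounds for the outside state are the complements of those for $X$, which again gives (5). The complement of the reduction, printed in [1, Thm. 1] relative to $X$, must be taken in $\mathbb R^n$. Otherwise an image outside $X$ would pass the test for every cell.

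**Lemma 1.** *If $T$ is consistent with $\mathrm D$, then $\big(T(q'\mid x,a)\big)_{q'\in Q}\in\mathfrak T_q^a$ for all $x\in q\in Q_X$ and $a\in A$.*

*Proof.* The entries sum to one because $Q$ partitions $\mathbb R^n$. By (4), $Z(\epsilon)$ contains a box of mass at least $\rho(q,a,\epsilon)$. A cell containing $Z(\epsilon)$ therefore has at least this mass. Likewise, a cell disjoint from $Z(\epsilon')$ has mass at most $1-\rho(q,a,\epsilon')$. In the remaining cases the bounds in (5) are $0$ and $1$. ∎

## V. Verification

### A. IMDP Verification

For an until formula, let $Q^1$ consist of the cells satisfying $\phi_2$, and let $Q^0$ consist of those satisfying neither operand. The outside state, being absorbing, is placed in $Q^0$ unless it belongs to $Q^1$. Call the cells of $Q^0\cup Q^1$ *terminal*.

Value iteration [4] sets $\check p^{\,j}(q)=\hat p^{\,j}(q)=\mathbf 1_{Q^1}(q)$ if $j=0$ or $q$ is terminal. Otherwise,

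$$
\check p^{\,j}(q)=\min_{a\in A,\ \theta\in\mathfrak T_q^a}\sum_{q'}\theta(q')\,\check p^{\,j-1}(q'),\qquad
\hat p^{\,j}(q)=\max_{a\in A,\ \theta\in\mathfrak T_q^a}\sum_{q'}\theta(q')\,\hat p^{\,j-1}(q'). \tag{6}
$$

The output $(\check p,\hat p)$ depends on the operator.

- For $\mathcal U^{\le k}$, it is $(\check p^{\,k},\hat p^{\,k})$.
- For $\mathcal U$, it is the limit as $k\to\infty$. The limit exists because the iterates lie in $[0,1]$, the first update decreases no entry, and updates preserve order.
- For $\mathcal X\phi$, it is the minimum and maximum of $\sum_{q'\models\phi}\theta(q')$ over $a\in A$ and $\theta\in\mathfrak T_q^a$.

### B. Correctness

The following is the main theorem of [1].

**Theorem 1.** *Let $T$ be consistent with $\mathrm D$, and let $\psi$ be a path formula as in Section II-C. For every $x\in q\in Q_X$ and every strategy $\pi$,*

$$
\check p(q)\le\mathrm P(\omega\models\psi\mid x_0=x,\pi)\le\hat p(q). \tag{7}
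$$

*Proof.* First let $\psi=\phi_1\,\mathcal U^{\le k}\phi_2$. Let $z_t$ be the cell containing $x_t$, held fixed from the first time it is terminal. Then $\omega\models\psi$ exactly when $z_k\in Q^1$. For $j\ge1$ and $t\ge0$,

$$
\check p^{\,j}(z_t)\le\mathbb E\big[\check p^{\,j-1}(z_{t+1})\mid H_t\big]. \tag{8}
$$

Indeed, if $z_t$ is terminal, both sides equal $\mathbf 1_{Q^1}(z_t)$. If it is not, then by (2) the right side equals $\sum_{q'}T(q'\mid x_t,a_t)\,\check p^{\,j-1}(q')$. By Lemma 1, this is one of the sums whose minimum defines the left side.

Taking expectations in (8) with $j=k-t$ gives

$$
\check p^{\,k}(q)\le\mathbb E\,\check p^{\,k-1}(z_1)\le\dots\le\mathbb E\,\check p^{\,0}(z_k)=\mathrm P(z_k\in Q^1).
$$

For $\hat p$, the minimum becomes a maximum and every inequality is reversed. This proves (7) for $\mathcal U^{\le k}$.

As $k\to\infty$, the events $\{z_k\in Q^1\}$ increase to $\{\omega\models\phi_1\,\mathcal U\phi_2\}$, which gives (7) for $\mathcal U$. For $\mathcal X\phi$, the probability given $H_0$ is $\sum_{q'\models\phi}T(q'\mid x,a_0)$. It lies in $[\check p(q),\hat p(q)]$ by Lemma 1, and so does its expectation. ∎

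The strategy and the measurement noise enter only through the fact that $a_t$ is part of $H_t$. Memory and the absence of a density therefore need no separate treatment.

### C. Fixed Dynamics

Theorem 1 settles Problem 1 in the model of [1]. We now regard $f$ as fixed, so that the probability in Proposition 1 refers only to the training data. Call $\mathrm D$ *accurate* if

$$
|\mu_a^{(i)}(x)-f^{(i)}(x,a)|\le\beta_{i,a}(1)\,\sigma_a(x)\quad\text{for all }i,\ a,\text{ and }x\in X.
$$

**Theorem 2.** *Let $f$ be fixed and $\mathrm D$ accurate, and let $\psi$ be as in Theorem 1. Every trajectory of (1) starting in $q\in Q_X$, under any sequence of actions, satisfies*

$$
\check p(q)\le\mathbf 1[\omega\models\psi]\le\hat p(q).
$$

*In particular, (7) holds for every strategy.*

*Proof.* Suppose $\rho(q,a,\epsilon)>0$. Then every $\delta_i<1$. Since $\beta_{i,a}$ is nonincreasing, $\beta_{i,a}(1)\sigma_a(x)\le\epsilon_i$ for all $x\in q$. Accuracy now gives $f(x,a)\in\mu_a(x)+[-\epsilon,\epsilon]$, so the point-mass kernel satisfies (4).

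Apply Theorem 1 to the strategy that plays a given action sequence. Its trajectory is deterministic, so the probability in (7) is the indicator. Averaging over the actions chosen by an arbitrary strategy gives the last claim. ∎

Thus, on an accurate dataset, $\check p(q)>0$ already implies that every trajectory from $q$ satisfies $\psi$, and $\hat p(q)<1$ implies that none does.

**Proposition 2.** *Under Assumption 1, $\mathrm D$ is accurate with probability at least $1-n\sum_a e^{-(\Gamma_a-\gamma_a)}$. With the choice (3):*

1. *this probability is at least $1-n\sum_a(1+s/\lambda_a)^{-d_a/2}$;*
2. *if also $s\ge1$ and every component of the training noise lies in $[-R,R]$, then every dataset is accurate.*

The proof is in the Appendix. For $n=2$, $s=1$, and one action with 100 samples, the failure probability is below $3\cdot10^{-15}$.

**Remark 2.** Each $B_i$ must be a true norm bound, as Assumption 1 requires. The estimate $\sup|f|/\inf\kappa^{1/2}$ of [1, Prop. 2] need not be one. On two points, let $\kappa$ equal $1$ on the diagonal and $1/2$ off it. The function with values $1$ and $-1$ has norm $2$, while the estimate is $\sqrt2$.

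## VI. Case Study

For fixed $f$, the conclusion (7) cannot be claimed for every dataset. Take $n=1$, one action, and $X=[-1,11]$, with cells $q=[-1,1)$ and $q'=[1,11]$. Let $\kappa\equiv1$, $f\equiv0$, and $B_1=R=1$, and use two samples $Y_1,Y_2$ with independent standard Gaussian noise. Then $\mu\equiv(Y_1+Y_2)/4$, $\sigma^2\equiv1/2$, and (3) gives $\Gamma=2\log(3/2)$.

Use equality in (5), with all tolerances equal to $4$. Solving $\beta(\delta)\sigma=4$ gives $\log(1/\delta)>9$, so $\rho>0.999$. With positive probability $5<\mu<7$, and then $Z(4)\subseteq q'$. The formula "reach $q'$ within one step" then receives $\check p(q)>0.999$. Yet the system moves to $0$ and never visits $q'$.

This does not contradict Theorem 1, because the point-mass kernel is inconsistent with such a dataset. It shows that the exceptional set in Proposition 2 cannot be omitted under sub-Gaussian noise alone.

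## VII. Conclusion

The correctness theorem of [1] follows from two facts. A kernel that obeys the one-step error bound gives feasible distributions in the IMDP. Consequently, the lower iterates form a submartingale, and the upper iterates a supermartingale, along the stopped trajectory. For fixed dynamics and an accurate dataset, the same argument bounds every individual trajectory.

## Appendix: Proof of Proposition 2

*Proof.* In Proposition 1, take $\delta=e^{-(\Gamma_a-\gamma_a)}$. The coefficient of $\sigma_a(x)$ becomes $\beta_{i,a}(1)$, and a union bound over $i$ and $a$ proves the first claim.

Hadamard's inequality gives $\det(I+\lambda_a^{-1}K_a)\le(1+s/\lambda_a)^{d_a}$. Under (3), therefore, $\Gamma_a-\gamma_a\ge\Gamma_a/2$, which proves item 1.

For item 2, we use a standard expression for the posterior variance (see [16]). Fix $i$, $a$, and $x$, and drop the indices. Let $\xi_1,\dots,\xi_d$ be the inputs and $w\in[-R,R]^d$ the noise vector. Put

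$$
c=(K+\lambda I)^{-1}\mathbf k(x),\qquad g=\kappa(x,\cdot)-\sum_jc_j\,\kappa(\xi_j,\cdot).
$$

The reproducing property gives

$$
\sigma^2(x)=\|g\|_\kappa^2+\lambda\|c\|^2,\qquad \mu(x)-f(x)=c^\top w-\langle f,g\rangle_\kappa .
$$

By the Cauchy–Schwarz inequality, $|\mu(x)-f(x)|\le\big(B+R\sqrt{d/\lambda}\big)\sigma(x)$. Since $s\ge1$, $\lambda\ge1$, and $\log(1+u)\ge u/2$ on $[0,1]$, we have $\Gamma\ge d\log(1+1/\lambda)\ge d/(2\lambda)$. Hence $B+R\sqrt{d/\lambda}\le\beta(1)$, and the dataset is accurate. ∎
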